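# Cross-curvature and the gradient representation of stationary processes

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine when every stationary process of finite entropy rate has a shift-equivariant optimal map onto an i.i.d. reference process with density $q$. The state space is compact: a Euclidean domain with a smooth, non-degenerate, bi-twisted cost, or a closed Riemannian manifold with the squared distance. The maps always exist if and only if $q$ is log-concave in every exponential chart of the cost and the cost satisfies an integrated form of non-negative cross-curvature on the support of $q$. Otherwise there is a mixing process of finite entropy rate whose optimal stationary coupling is unique and is not a map. For the uniform reference, existence holds on round spheres and flat tori, and fails on every closed manifold with a negative sectional curvature.

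Keywords: cross-curvature, entropy rate, gradient representation, log-concavity, optimal stationary coupling.

## 1 Introduction

In this paper we characterize, for regular costs on compact spaces and i.i.d. references with a density, when every stationary process of finite entropy rate has a gradient representation.

The problem is already visible on the unit interval. Let $X$ have a density on $[0,1]$ and distribution function $F$, and let $h$ be smooth with $h''>0$. Then $Y=F(X)$ minimizes $\mathrm E\,h(X-Y)$ among uniform variables $Y$. For a density on $[0,1]^n$ and the cost $\sum_i h(x_i-y_i)$, the optimal coupling with the uniform law is still a map, determined by the gradient of a potential. Now let $X$ be a stationary process of finite differential entropy rate, and minimize the cost per site among stationary couplings with an i.i.d. uniform process. One expects a map again. We will see that this is true for all such $X$ only when $h$ is quadratic.

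The general answer consists of two convexity conditions. One is log-concavity of the reference density in the exponential coordinates of the cost. The other is a curvature condition on the cost. In finite dimensions optimal maps exist without either condition, and curvature matters only for their regularity. For stationary processes it decides their existence.

The main work is to prove necessity. From any failure of convexity we obtain a finite-dimensional optimal coupling $(X,Y)$ in which $Y$ contains an almost fair coin that $X$ does not reveal. Such an $X$ is singular. We then link many copies so that their coins agree up to known signs. This removes almost all of the singularity but keeps the coin. Iteration gives a process of finite entropy rate that still hides a coin.

Some history is in order. Sei (2006) introduced the gradient representation as a basis for statistical models. He proved that the potentials form a convex set on which the log-likelihood is concave. He treated periodic time series and left stationary processes open (Section 4.2 there). Optimal stationary couplings go back to Gray, Neuhoff & Shields (1975). Rüschendorf & Sei (2012) showed that certain sliding block codes are optimal, with a curvature assumption in the case of general costs. Kolesnikov & Zaev (2017) asked when an equivariant optimal map exists between ergodic measures. They constructed one from certain Gibbs measures to Gaussian white noise, using an inequality of Kolesnikov (2004) that compares two optimal maps. Our sufficiency proof follows the same general plan. Curvature of costs originates with Ma, Trudinger & Wang (2005), and Loeper (2009) proved that their weak condition is necessary for continuity of optimal maps. The stronger condition needed here is that of Kim & McCann (2012).

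Section 2 gives the theorems and examples. Sufficiency is proved in Section 3. Section 4 contains the linking construction, which is iterated in Section 5. Section 6 discusses the limits of the results, and the Appendix constructs the initial coins.

## 2 The gradient representation of stationary processes

### 2.1 Costs and reference densities

We work in either of two settings.

**(E)** The spaces $\mathcal X,\mathcal Y$ are closures of bounded open subsets of $\mathbb R^d$, with boundaries of measure zero. The cost $c$ is $C^2$ near $\mathcal X\times\mathcal Y$, and $\det\nabla_x\nabla_yc\ne0$. The maps $y\mapsto\nabla_xc(x,y)$ and $x\mapsto\nabla_yc(x,y)$ are injective.

**(R)** The space $\mathcal X=\mathcal Y$ is a closed connected smooth Riemannian manifold, and $c=\mathrm{dist}^2/2$.

Let $q$ be any probability density on $\mathcal Y$, identified with its measure. Put $s=-c$, and write $s(x,y)=\sum_is(x_i,y_i)$ for vectors. Optimal couplings maximize $\mathrm E\,s$. We use the following standard facts (McCann 2001; Villani 2009, Chapters 5 and 10).

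**(F1)** The function $s$ is Lipschitz. In a small chart around an interior point of $\mathcal X$, the function $s(x,y)+K_0|x|^2$ is convex in $x$, with $K_0$ independent of $y$.

**(F2)** For interior $x$ and almost every $y$, the function $s(\cdot,y)$ is $C^1$ near $x$. Put $p_x(y)=\nabla_xs(x,y)$. The image $q_x$ of $q$ under $p_x$ has a density and compact support $P_x$. There is a continuous map $\exp_x:P_x\to\mathcal Y$ with $\exp_x(p_x(y))=y$ for $q$-almost every $y$. In (R) it is the Riemannian exponential.

**(F3)** Let $\psi$ be continuous on a compact subset of $\mathcal X^n$. For almost every $y$, the function $s(\cdot,y)-\psi$ has a unique maximizer. Call the set of $y$ for which $x$ is a maximizer the *cell* of $x$. A coupling $(X,Y)$ is optimal between its marginals if and only if $Y$ lies in the cell of $X$ for some such $\psi$.

**(F4)** An absolutely continuous law on $\mathcal X^n$ has a unique optimal coupling with $q^n$. It is given by a map $g(x)=\exp_x\nabla\psi(x)$, the *gradient representation* of the law.

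For interior $x$ and any $x'\in\mathcal X$, define
$$
f_{x,x'}(p)=s(x',\exp_xp)-s(x,\exp_xp),\qquad p\in P_x .
$$
Our two conditions are as follows.

**(K1)** The measure $q_x$ is log-concave for every interior $x$. In particular, $P_x$ is convex.

**(K2)** The function $f_{x,x'}$ is convex on $P_x$ for every interior $x$ and every $x'$.

For $C^4$ costs on suitably convex domains, (K2) is equivalent to non-negative cross-curvature (Kim & McCann 2012). It then characterizes convexity of the set of potentials (Figalli, Kim & McCann 2011). We use (K2) only in the form displayed.

### 2.2 The existence theorem

Let $D(\cdot\|\cdot)$ denote the Kullback–Leibler divergence, and let $\lambda$ be normalized volume on $\mathcal X$.

**Definition 1.** A stationary process $X=(X_i)_{i\in\mathbb Z}$ in $\mathcal X$ is *regular* if it has finite entropy rate, that is,
$$
\sup_n n^{-1}D(X_1,\dots,X_n\,\|\,\lambda^n)<\infty .
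$$
An *optimal stationary coupling* minimizes $\mathrm E\,c(X_0,Y_0)$ among jointly stationary pairs $(X,Y)$ with $Y\sim q^{\mathbb Z}$. A *gradient representation* of $X$ is a measurable shift-equivariant map $g$ such that $(X,g(X))$ is an optimal stationary coupling. □

**Theorem 2.** In setting (E) or (R), the following are equivalent.

(a) Conditions (K1) and (K2) hold.

(b) For every $\varepsilon>0$ there is $\delta>0$ with the following property. For every $n$ and all absolutely continuous laws $\mu_0,\mu_1$ on $\mathcal X^n$ with $D(\mu_0\|\mu_1)\le\delta n$, their gradient representations satisfy
$$
\frac1n\sum_{i=1}^n\int\mathrm{dist}(g_{0,i},g_{1,i})\,d\mu_0\le\varepsilon .
$$

(c) Every regular stationary process has a gradient representation. □

We prove (a)⇒(b)⇒(c) in Section 3. The remaining implication holds in a stronger form.

**Theorem 3.** In setting (E) or (R), suppose that (a) fails. Then there is a regular mixing process $X$ whose optimal stationary coupling $(X,Y)$ is unique in law, and for which $Y$ is not a measurable function of $X$. □

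Mixing is meant in the sense of ergodic theory.

### 2.3 Examples

For the quadratic cost in (E), each $f_{x,x'}$ is affine and each $q_x$ is a translate of $q$. Thus (a) reduces to log-concavity of $q$. The following examples show the effect of the cost.

**Example 1 (Convex costs on an interval).** Let $\mathcal X=\mathcal Y=[0,1]$, let $q$ be uniform, and let $c=h(x-y)$ with $h\in C^4(\mathbb R)$ and $h''>0$. Then (c) holds if and only if $h$ is a quadratic polynomial on $[-1,1]$.

To see necessity, put $w=1/h''$. The density of $q_x$ at $p_x(y)$ is $w(x-y)$, and its logarithmic derivative in $p$ is $-w'(x-y)$. Hence (K1) gives $w''\le0$. Moreover
$$
f'_{x,x+t}(p_x(y))=t-\tfrac12t^2(\log w)'(x-y)+O(t^3),
$$
so (K2) gives $(\log w)''\ge0$. Together these imply $w'^2\le ww''\le0$. □

**Example 2 (Negative curvature).** In (R), let $q$ be positive. Suppose that orthonormal vectors $u,v$ at $x$ span a plane of sectional curvature $k<0$. The expansion
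$$
\mathrm{dist}^2(\exp_xtu,\exp_x(\pm tv))=2t^2-\tfrac13kt^4+O(t^5)
$$
gives, for $f=f_{x,\exp_xtu}$ and small $t>0$,
$$
f(tv)+f(-tv)-2f(0)=\tfrac13kt^4+O(t^5)<0 .
$$
This is the computation of Loeper (2009). Theorem 3 therefore applies to every positive reference density. □

**Example 3 (Round spheres).** On the unit sphere $S^d$ with $d\ge2$, the functions $f_{x,x'}$ are convex on the ball $|p|\le\pi$ (Kim & McCann 2012). Sei (2013) used this to prove concavity of the log-likelihood on spheres. The density of $q_x$ is
$$
q(\exp_xp)\,(\sin|p|/|p|)^{d-1}.
$$
By the product formula for the sine, the Hessian of $\log(\sin|p|/|p|)$ is at most $-I/3$. Thus (c) holds for the uniform reference, and whenever $\log q$ is sufficiently close to a constant in $C^2$. □

**Example 4 (Flat tori).** Let $q$ be positive. Here $P_x$ is the Voronoi cell of the lattice, and $f_{x,x'}$ is a maximum of affine functions. So (K2) holds. Condition (K1) says that the periodic lift of $\log q$ is locally concave, hence constant. Thus (c) holds exactly for the uniform reference. □

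## 3 Sufficiency of the convexity conditions

### 3.1 Dimension-free stability

We prove (a)⇒(b). The argument is a discrete form of the concavity of the log-likelihood (Sei 2006, Theorem 8). Discreteness avoids Jacobians and the cut locus.

Round the points of $\mathcal X^n$ to a fine finite set of interior points. Let $\hat\mu_0,\hat\mu_1$ be the rounded laws, so that $D(\hat\mu_0\|\hat\mu_1)\le\delta n$. By (F3), there are potentials $\psi_j$ on their supports whose cells $L_j(x)$ satisfy $q^n(L_j(x))=\hat\mu_j(x)$.

Let $X\sim\mu_0$, with rounded value $\hat X$. Given $\hat X=x$, take the images under $p_x$ of $q^n(\cdot\mid L_0(x))$ and $q^n(\cdot\mid L_1(x))$. Let $(\pi_0,\pi_1)$ be their optimal coupling for the Euclidean quadratic cost. Put $\pi_{1/2}=(\pi_0+\pi_1)/2$ and $Y_t=\exp_x\pi_t$.

Divergence from a log-concave measure is convex along such an interpolation (McCann 1997). By (K1) and data processing,
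$$
D(\mathrm{law}(Y_{1/2}\mid\hat X=x)\,\|\,q^n)\le-\tfrac12\log\hat\mu_0(x)-\tfrac12\log\hat\mu_1(x).
$$
For $x'$ in the support of $\hat\mu_0$ and $j=0,1$, we have
$$
\sum_if_{x_i,x_i'}(\pi_{j,i})\le\psi_j(x')-\psi_j(x).
$$
By (K2), $Y_{1/2}$ therefore lies in the cell of $x$ for $(\psi_0+\psi_1)/2$. These cells are disjoint up to null sets. It follows that
$$
Y_0\sim q^n,\qquad D(Y_1\|q^n)=D(\hat\mu_0\|\hat\mu_1),\qquad D(Y_{1/2}\|q^n)\le\tfrac12D(\hat\mu_0\|\hat\mu_1).
$$

By the inequality of Marton (1986), a law of divergence at most $\delta n$ from $q^n$ can be coupled with $q^n$ so that on average at most $n\sqrt{\delta/2}$ coordinates differ. Each $(\hat X,Y_t)$ is optimal between its marginals. Let $I$ be an independent uniform index. Then the three numbers $\mathrm E\,s(\hat X_I,Y_{t,I})$ agree up to $O(\sqrt\delta)$, and each $Y_{t,I}$ is within $\sqrt\delta$ of $q$ in total variation. Implied constants depend only on $\sup|s|$.

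For fixed $x'\in\mathcal X$ put $f=f_{\hat X_I,x'}$ and
$$
G(x')=\tfrac12f(\pi_{0,I})+\tfrac12f(\pi_{1,I})-f(\pi_{1/2,I}).
$$
We have $G(x')\ge0$ by (K2), and $\mathrm E\,G(x')=O(\sqrt\delta)$ by the preceding paragraph. For $u=s(x',\cdot)-s(x'',\cdot)$,
$$
\tfrac12u(Y_{0,I})+\tfrac12u(Y_{1,I})-u(Y_{1/2,I})=G(x')-G(x'').
$$
The three variables $u(Y_{t,I})$ have the same second moment up to $O(\sqrt\delta)$. The parallelogram identity now gives
$$
\mathrm E\,(u(Y_{0,I})-u(Y_{1,I}))^2=O(\sqrt\delta).
$$

The functions $u$ separate the points of $\mathcal Y$. In (E) this follows from injectivity of $\nabla_xc$, and in (R) one takes $x',x''$ to be the two points. By compactness, finitely many of them uniformly separate all pairs at distance at least $\varepsilon/2$. Hence $\mathrm E\,\mathrm{dist}(Y_{0,I},Y_{1,I})\le\varepsilon$ for a $\delta$ independent of $n$ and of the rounding.

Finally, refine the rounding. Weak limits of optimal couplings are optimal. By (F4), $Y_j$ therefore converges in probability to $g_j(X)$ when $X$ has law $\mu_j$. Since $\mu_0\ll\mu_1$, both convergences hold when $X\sim\mu_0$. This proves (b). □

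### 3.2 Passage to the stationary process

We prove (b)⇒(c). Let $X$ be regular. The sequence $D_n=D(X_1,\dots,X_n\|\lambda^n)$ is superadditive, so $D_n/n$ tends to its finite supremum $\bar D$.

For each $r$, cut $\mathbb Z$ into intervals of length $r$ with a uniform random offset. Take the offsets independent of each other and of $X$. Apply the gradient representation of $(X_1,\dots,X_r)$ on each interval, and call the resulting process $Y^r$.

Fix $\varepsilon$, take $\delta$ from (b), and suppose $\bar D-D_r/r<\delta$. For a given offset, let $\mu_0$ be the law of $(X_1,\dots,X_n)$, and let $\mu_1$ be the product of its marginals on the pieces of $[1,n]$. For large $n$,
$$
D(\mu_0\|\mu_1)\le n\bar D-(n/r-2)D_r\le\delta n .
$$
The representation of $\mu_1$ agrees with $Y^r$ outside the two end pieces. Apply (b) for two such lengths $r,r'$ and let $n\to\infty$. Stationarity gives $\mathrm E\,\mathrm{dist}(Y^r_0,Y^{r'}_0)\le2\varepsilon$.

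Thus $Y^r$ converges in probability to a process $Y$, jointly stationary with $X$. The $Y^r$ are independent given $X$, so $Y$ is a function of $X$. A fixed window lies in a single interval with probability tending to one, so $Y\sim q^{\mathbb Z}$. For any stationary coupling $(X,Z)$ with $Z\sim q^{\mathbb Z}$, optimality on each interval gives $\mathrm E\,s(X_0,Z_0)\le\mathrm E\,s(X_0,Y_0^r)$. In the limit, $(X,Y)$ is optimal. □

## 4 Optimal couplings that hide a coin

From now on (a) fails at an interior point $x_*$. Fix a chart as in (F1), whose range is a ball centered at $x_*=0$. All additions to points of $\mathcal X$ take place in this chart. We change $\lambda$ by a density bounded above and below so that it is a multiple of Lebesgue measure there. This does not affect regularity.

Write $p=p_{x_*}$. Let $\theta(r)$ be the $q$-mean of the Lipschitz constant of $x\mapsto s(x,y)-x\cdot p(y)$ on $|x|\le r$. By (F1) and (F2), $\theta(r)\to0$ as $r\to0$. Suppose that $X,\tilde X$ differ only at sites where both lie in this ball. For $Z\sim q^n$ we then have
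$$
\Big|\mathrm E\Big[s(\tilde X,Z)-s(X,Z)-\sum_i(\tilde X_i-X_i)\cdot p(Z_i)\Big]\Big|\le\theta(r)\sum_i\operatorname{ess\,sup}|\tilde X_i-X_i| . \tag{1}
$$

### 4.1 Definition and properties

Let $X$ be a random element of $\mathcal X^n$. A *competitor* is any $Z\sim q^n$ on an extension of its probability space. Its *deficit* is
$$
\Delta_X(Z)=\max_{Y\sim q^n}\mathrm E\,s(X,Y)-\mathrm E\,s(X,Z).
$$

**Lemma 4.** There is a continuous, concave, nondecreasing function $\kappa$ with $\kappa(0)=0$ and the following property. For every $n$ and every law of $X$ there is a map $S:\mathcal Y^n\to\mathcal X^n$ such that
$$
\mathrm E\,\mathrm{dist}(X_i,S_i(Z))\le\kappa(\Delta_X(Z))
$$
for all sites $i$ and competitors $Z$. In particular, $X=S(Y)$ whenever $Y$ is optimal.

*Proof.* Take Kantorovich potentials $\psi,\varphi$ with $\varphi(y)=\max_x(s(x,y)-\psi(x))$ and $\psi(x)=\max_y(s(x,y)-\varphi(y))$. Let $S(y)$ be the maximizer in the first formula. The variable $G=\varphi(Z)+\psi(X)-s(X,Z)$ is non-negative and has mean $\Delta_X(Z)$. Put
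$$
\chi(x_i)=\min_{(x_j)_{j\ne i}}\Big[\psi(x)-\sum_{j\ne i}s(x_j,Z_j)\Big].
$$
This random function is independent of $Z_i$. Up to an additive constant it lies in a fixed compact set of Lipschitz functions on $\mathcal X$. The point $S_i(Z)$ maximizes $s(\cdot,Z_i)-\chi$, and $X_i$ maximizes it up to an error $G$.

Let $a_t(\chi)$ be the $q$-mean of the diameter of the set of points that maximize $s(\cdot,y)-\chi$ up to $t$. By (F3), $a_t(\chi)\to0$ as $t\to0$. Since $a_t(\chi')\le a_{t+2\|\chi-\chi'\|_\infty}(\chi)$, the supremum $a_t$ over the compact set also tends to zero. By Markov's inequality we may take
$$
\kappa(\Delta)=\inf_{t>0}\{a_t+\Delta\operatorname{diam}(\mathcal X)/t\}. \qquad\square
$$

**Definition 5 (register).** A *register* of order $L$ and size $n$ is a quadruple $\mathcal R=(X,Y,J,\ell)$ such that:

- $X$ is a random element of $\mathcal X^n$, and $Y$ is an optimal competitor;
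- $J$ is uniform on $\{0,\dots,L\}$ and independent of $X$;
- $\ell(y)=\ell_0+\sum_ie_i\cdot p(y_i)$, where $(\ell_0,e)$ is a function of $X$ with finitely many values.

Write $\ell=\ell_X$ and put $\tau(y)=\ell_{S(y)}(y)$, so that $\tau(Y)=\ell(Y)$. The register has *type* $(\epsilon,\Lambda,r,M)$ if
$$
\mathrm E(\ell(Y)-J)^2\le\epsilon,\qquad \sum_i\operatorname{ess\,sup}|e_i|\le\Lambda,\qquad |X_i|\le r\ \text{ whenever }e_i\ne0,
$$
and every competitor satisfies
$$
\mathrm E(\ell(Z)-\tau(Z))^2\le M\kappa(\Delta_X(Z)). \tag{2}
$$
A register of order one is a *bit*. Its *sign* $\sigma(y)$ is $1$ if $\tau(y)\ge1/2$, and $-1$ otherwise. □

Thus $J$ is hidden from $X$ but can be read approximately from $Y$. For a bit,
$$
\mathrm P[\sigma(Y)\ne2J-1]\le4\epsilon . \tag{3}
$$
The next lemma, proved in the Appendix, is our only use of the failure of (a).

**Lemma 6.** For every $L$ and $\epsilon>0$ there is a register of order $L$ and type $(\epsilon,\Lambda,0,M)$, for some finite $\Lambda$ and $M$. □

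We measure the singularity of a register after smoothing in the single direction $e$. Write $D(X\mid\ell)$ for the mean divergence from $\lambda^n$ of the conditional law of $X$ given $\ell$, and similarly for other variables. With $U$ independent and uniform on $[0,1]$, put
$$
H(\mathcal R)=D(X+Ue\mid\ell).
$$
Set $H(\mathcal R)=\infty$ if the addition can leave the chart.

### 4.2 Linking bits

Below, $C$ denotes absolute constants. It is essential in the next lemma that the constants do not depend on $n$ or $m$.

**Lemma 7.** Given $\epsilon,\epsilon'\in(0,1)$ and $\Lambda$, there are $r,\Lambda'>0$ such that, for all $M,\delta>0$, there are an integer $a$ and constants $A,M',\rho>0$ with the following property.

Let $\mathcal R$ be a bit of size $n$ and type $(\epsilon,\Lambda,r,M)$. For every large $m$ there is a bit $\mathcal R'=(X',Y',J',\ell')$ of size $m(n+a)$ and type $(\epsilon',\Lambda',\delta,M')$. Its first $mn$ sites form $m$ blocks, indexed by $v$, and the following hold.

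(i) There are copies $X_v$ of $X$ with $\mathrm{dist}(X'_{v,i},X_{v,i})\le\delta$ for all $v,i$, such that every competitor satisfies
$$
\sum_v\Delta_{X_v}(Z_v)\le\Delta_{X'}(Z)+\delta m .
$$

(ii) There are sets $W_1,W_{-1}\subset\mathcal X$ at distance more than $2\rho$, fixed sites $i(v)$, and random signs $w_v$ with $X'_{i(v)}\in W_{w_v}$, such that
$$
\frac1m\sum_v\mathrm P[\sigma(Y'_v)\ne w_v\sigma'(Y')]\le C\epsilon .
$$

(iii) We have $|e'_i|\le\Lambda'/m$, $H(\mathcal R')<\infty$, and $H(\mathcal R')\le m(H(\mathcal R)+A)$.

Two ideas in the proof have precedents. Adding a long uniform variable, so that a measurement reveals little, is suggested by the ancillas of Knill, Laflamme & Milburn (2001). Obtaining exact coexistence by convex duality recalls Israel (1975), and its form here resembles the mean-independence constraint of Carlier, Chernozhukov & Galichon (2016).

*Proof.* **Step 1: construction.** Let $R$ be a large even integer, depending only on $\epsilon'$ and fixed in Step 4. Put $L=\lceil R/\epsilon\rceil$. By Lemma 6, choose an auxiliary bit and an auxiliary register of order $L$, both with error at most $\epsilon/R$. Let $\Lambda'$ be the second parameter in the type of the auxiliary bit. Choose $r$ so that the ball of radius $2r$ lies in the chart and
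$$
12L\Lambda\,\theta(2r)\le\epsilon . \tag{4}
$$
Given $M$ and $\delta$, we take $\eta>0$ small, and then $\beta\in(0,\eta)$ small with $1/\beta$ an integer. No smallness condition will depend on $n$ or $m$.

There are cubic graphs of every large even order in which each set of at most half the vertices has at least $1/C$ boundary edges per vertex (Bollobás 1988). Take one with $Rm$ vertices. Put copies of $\mathcal R$ on $m$ *old* vertices, the auxiliary bit on the remaining *new* vertices, and the auxiliary register on every edge. These $5Rm/2$ registers are independent. We index them by $u$ and reserve $v$ for vertices.

Define a linear map $\mathsf N$ and variables $z,w$ by
$$
(\mathsf NJ)_{vv'}=J_v+J_{v'}+2J_{vv'},\qquad z=\mathsf N^\top\mathsf NJ,\qquad w_v=1-2J_v ,
$$
where $vv'$ runs over the edges. Then $\|\mathsf N\|^2\le18$ and $0\le z_u\le12L$.

Add one *memory site* $i(v)$ for each vertex. The total number of sites has the form $m(n+a)$. Let $\bar X$ consist of the $X_u$, with $0$ at the memory sites. Let $Y$ consist of the $Y_u$, with independent $q$-variables there. We obtain $X^0$ from $\bar X$ by three operations, each using independent randomness.

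1. Replace $X_u$ by $X_u+(\eta z_u+\beta U_u)e_u$, with $U_u$ uniform on $[0,1]$.
2. For a register of size $n_u$, fix a finite partition of $\mathcal X$ into sets of positive measure and diameter at most $\beta/n_u$. Resample each site from $\lambda$, conditioned on the set containing it.
3. Give each old vertex the label $w_v$ and each new vertex the label $(w_v,\ell_v)$. Assign to the possible labels small balls within distance $\beta$ of $0$, at mutual distances greater than some $2\rho$. Draw the memory site uniformly from the ball of its label.

The sets $W_{\pm1}$ are the balls of the labels $\pm1$. Define
$$
\ell'(y)=\frac1{(R-1)m}\sum_{v\text{ new}}w_v(\ell_v(y_v)-J_v).
$$
It is determined by the memory sites. Its coefficients satisfy $\sum_i\operatorname{ess\,sup}|e_i'|\le\Lambda'$ and $|e'_i|\le\Lambda'/m$. We will put
$$
X'=X^0+be',\qquad |b|\le b_*:=\eta\epsilon m\sqrt R ,
$$
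where $b$ is a function of $X^0$ chosen in Step 4.

Whatever $b$ is, the displacement from $\bar X$ to $X'$, summed over any one register or taken at a memory site, is at most a constant times $\eta$. This constant does not depend on $n$ or $m$. Since $s$ is Lipschitz, (i) holds for small $\eta$. Also $|X_i'|\le\delta$ whenever $e'_i\ne0$.

For any competitor $Z$, the variable $S'(Z)$ has the law of $X'$. By Lemma 4, its label at a given memory site differs from that of $X'$ with probability at most $\kappa(\Delta_{X'}(Z))/(2\rho)$. The terms of $\ell'$ are bounded, and each is determined by one label. Jensen's inequality gives (2) with a constant $M'$ independent of $n$ and $m$.

**Step 2: nearly optimal competitors flip almost all bits or almost none.** For a competitor $Z$, put
$$
\Gamma(Z)=\mathrm E[s(X^0,Y)-s(X^0,Z)].
$$
Adjoin any $\tilde J$ such that $(Z,\tilde J)$ has the law of $(Y,J)$, and set
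$$
\Sigma=\sum_u\Delta_{X_u}(Z_u),\qquad V=\mathrm E|\mathsf N(\tilde J-J)|^2,
$$
$$
\zeta_u=\tau_u(Z_u)-\tilde J_u,\qquad \xi_u=\ell_u(Z_u)-\tau_u(Z_u).
$$
The errors of the registers give $\mathrm E|\zeta|^2\le4\epsilon m$.

Apply (1) to the displacements $\eta z_ue_u$. On old vertices the error is controlled by (4). On auxiliary registers the relevant radius tends to zero with $\eta$. The remaining displacements are controlled by taking $\beta$ small. We obtain
$$
\big|\Gamma(Z)-\Sigma-\eta\,\mathrm E\,z\cdot(\tau(Y)-\tau(Z)-\xi)\big|\le C\eta\epsilon m , \tag{5}
$$
where $\tau(Z)=(\tau_u(Z_u))_u$. Since $(Y,J)$ and $(Z,\tilde J)$ have the same law,
$$
\mathrm E\,z\cdot(\tau(Y)-\tau(Z))=\mathrm E\,\mathsf N(\tilde J-J)\cdot\mathsf N\tau(Z)=\tfrac12V+\mathrm E\,\mathsf N(\tilde J-J)\cdot\mathsf N\zeta .
$$
The last term is at most $V/4+72\epsilon m$ in absolute value.

Next, $12L|\xi_u|+\xi_u^2\le\epsilon/R+K_1\xi_u^2$ with $K_1=1+36L^2R/\epsilon$. By (2) and the properties of $\kappa$, for small $\eta$ we have
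$$
K_1\mathrm E\,\xi_u^2\le\epsilon/R+\Delta_{X_u}(Z_u)/(4\eta).
$$
Summation gives
$$
\eta\,\mathrm E(|z\cdot\xi|+|\xi|^2)\le5\eta\epsilon m+\Sigma/4 . \tag{6}
$$
Substituting in (5), we find
$$
\tfrac34\Sigma+\tfrac14\eta V-C\eta\epsilon m\le\Gamma(Z)\le\tfrac54\Sigma+\tfrac34\eta V+C\eta\epsilon m . \tag{7}
$$

Let $I_v$ be the indicator of $\tilde J_v\ne J_v$, and let $I$ be a majority value of the $I_v$. If $I_v\ne I_{v'}$ on an edge, the corresponding coordinate of $\mathsf N(\tilde J-J)$ is odd. Expansion of the graph therefore gives $\sum_v\mathrm P[I_v\ne I]\le CV$. Also
$$
\ell'(Z)=\frac1{(R-1)m}\sum_{v\text{ new}}\{I_v+w_v(\zeta_v+\xi_v)\}. \tag{8}
$$
By (6)–(8), a bound $\Gamma(Z)\le C\eta\epsilon m$ implies, with larger absolute constants,
$$
\sum_v\mathrm P[I_v\ne I]\le C\epsilon m,\qquad \mathrm E(\ell'(Z)-I)^2\le C\epsilon/R . \tag{9}
$$

**Step 3: both alternatives occur.** The competitor $Y$ has $\Gamma(Y)=0$ and $\mathrm E|\ell'(Y)|\le R^{-1/2}$. We construct one that flips almost every bit.

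Call an edge *extreme* if $J_{vv'}\in\{0,L\}$, and *stuck* if $(\mathsf NJ)_{vv'}\in\{0,2L+2\}$. Stuck edges are extreme. Call a vertex *frozen* if its component in the graph of extreme edges contains a stuck edge.

Define $\Phi(J)$ by flipping $J_v$ at every unfrozen vertex. On an edge with both ends unfrozen, replace $J_{vv'}$ by $J_{vv'}+J_v+J_{v'}-1$, using the values before the flip. This stays in $\{0,\dots,L\}$ because the edge is not stuck, and it preserves $(\mathsf NJ)_{vv'}$. Leave all other values unchanged.

An edge with exactly one frozen end is not extreme, before or after this operation. Hence the stuck edges and the frozen vertices are unchanged. It follows that $\Phi$ is an involution, so it preserves the uniform law of $J$.

Put $\tilde J=\Phi(J)$. Given all the previous variables, draw the $Y^1_u$ independently from the conditional laws of $Y_u$ given $(X_u,J_u)$, evaluated at $(X_u,\tilde J_u)$. Keep $Y$ at the memory sites. Since $J$ is independent of $\bar X$, the triple $(\bar X,\tilde J,Y^1)$ has the law of $(\bar X,J,Y)$. Thus $Y^1$ is a competitor with $\Sigma=0$ and $\xi=0$.

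A frozen vertex meets an extreme edge, which has probability at most $6/(L+1)$. The vector $\mathsf NJ$ changes only on edges with exactly one frozen end, and there by one. Hence $V\le18\epsilon m$. By (7) and (8),
$$
\Gamma(Y^1)\le C\eta\epsilon m,\qquad \mathrm E|\ell'(Y^1)-1|\le CR^{-1/2}.
$$
Define
$$
B(Z)=\mathrm E\big|\mathrm E[\ell'(Z)\mid X^0]-\tfrac12\big| .
$$
Choosing between $Y$ and $Y^1$ with an independent fair coin gives a competitor $Z$ with
$$
\Gamma(Z)+b_*B(Z)\le C\eta\epsilon m . \tag{10}
$$

**Step 4: exact optimality.** For functions $b$ of $X^0$ with $|b|\le b_*$, and couplings of $X^0$ with $Z\sim q^{m(n+a)}$, put
$$
\Psi(b,Z)=\mathrm E\big[s(X^0+be',Z)+K_0b^2|e'|^2+b(\ell'_0-\tfrac12)\big].
$$
By (F1), this is convex and norm-continuous in $b$, on a weakly compact convex subset of $L^2$. It is affine in the coupling, which ranges over a weakly compact convex set. It is also continuous in the coupling: the first marginal is fixed, and the integrand is bounded and continuous in $Z$. The minimax theorem (Sion 1958) gives a saddle point $(b,Y')$.

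Only the first term of $\Psi$ depends on $Z$. Hence $Y'$ is an optimal competitor for $X'=X^0+be'$.

By (1) and $|e'|^2\le\Lambda'^2/m$, for small $\eta$ we have, uniformly in $b$ and $Z$,
$$
\big|\Psi(b,Z)-\mathrm E\,s(X^0,Z)-\mathrm E\,b(\ell'(Z)-\tfrac12)\big|\le\eta\epsilon m .
$$
Thus $\min_b\Psi(b,Z)$ is within $\eta\epsilon m$ of $\mathrm E\,s(X^0,Y)-\Gamma(Z)-b_*B(Z)$. Since $Y'$ maximizes this minimum, it also satisfies (10). The lower bound in (7) then gives
$$
\Gamma(Y')\le C\eta\epsilon m,\qquad B(Y')\le CR^{-1/2}.
$$

In particular, (9) holds for $Y'$. Because $X'$ is a function of $X^0$,
$$
\mathrm E\big|\mathrm P[I=1\mid X']-\tfrac12\big|\le CR^{-1/2}.
$$
Changing $I$ on an event of at most this probability produces a fair bit $J'$ independent of $X'$. It satisfies $\mathrm E(\ell'(Y')-J')^2\le CR^{-1/2}$. We fix $R$ so that this is at most $\epsilon'$.

For (ii), note that $2\tilde J_v-1=w_v(2I_v-1)$. By (3), $\sigma(Y'_v)=2\tilde J_v-1$ except with probability $4\epsilon$. By (9), $I_v=I$ except with probability $C\epsilon$, on average over the $m$ old vertices. Again by (9), $\sigma'(Y')=2I-1$ except with probability $C\epsilon$. This proves (ii).

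**Step 5: entropy.** Given $J$ and all the $\ell_u$, the registers and memory sites of $X^0$ are independent. Each has finite divergence, by operations 2 and 3. For auxiliary registers and memory sites the bound is independent of $n$ and $m$.

Consider an old vertex and suppose $H(\mathcal R)<\infty$. Given $\ell$, the law of $X+Ue$ is an equal mixture of $1/\beta$ translates of the law of $X+\beta Ue$. Therefore
$$
D(X+\beta Ue\mid\ell)\le H(\mathcal R)+\log(1/\beta).
$$
Conditioning on $J$ does not change the law of $X_v$, and makes $\eta z_ve_v$ a fixed translation. Operation 2 preserves $\lambda^n$, so it cannot increase divergence. By convexity of divergence,
$$
D(X^0\mid\ell')\le m(H(\mathcal R)+A_1),
$$
with $A_1$ independent of $n$ and $m$. The left side is finite in all cases.

For large $m$, the point $X'+Ue'$ stays in the chart. Put $\Theta=b+U$. Given $\ell'$, the pair $(X^0,\Theta)$ has mean divergence $D(X^0\mid\ell')+\log(2b_*+1)$ from the product of $\lambda^{m(n+a)}$ and the uniform law on $[-b_*,b_*+1]$. The shear $(x,t)\mapsto(x+te',t)$ preserves this reference measure. Discarding $\Theta$ gives
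$$
H(\mathcal R')\le D(X^0\mid\ell')+\log(2b_*+1).
$$
Since $b_*\le m$ for small $\eta$, this proves (iii). □

## 5 A process without a gradient representation

We prove Theorem 3.

### 5.1 The sequence of bits

Let $\epsilon_k=2^{-k}\epsilon_0$, with $\epsilon_0$ a small absolute constant. Lemma 6 gives a bit $\mathcal R_0$ of type $(\epsilon_0,\Lambda_0,0,M_0)$. The first part of Lemma 7, applied successively to $(\epsilon_k,\epsilon_{k+1},\Lambda_k)$, determines all $r_k$ and $\Lambda_{k+1}$.

Put $\rho_0=1$. Given $M_k$ and $\rho_k$, choose $\delta_k\le r_{k+1}$, at most half its predecessor, with
$$
2\delta_k+\kappa(2\delta_k)\le\epsilon_k\min(\rho_k,1). \tag{11}
$$
Lemma 7 then determines $a_k,A_k,M_{k+1},\rho_{k+1}$.

All these constants are now fixed, and none depends on the numbers of copies. We can therefore construct $\mathcal R_{k+1}$ from $m_k$ copies of $\mathcal R_k$, with $m_k$ a multiple of the size $n_k$, so large that
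$$
(a_{k+1}+A_{k+1})/n_{k+1}\le\epsilon_{k+1},\qquad \Lambda_{k+1}/m_k\le\epsilon_{k+1}.
$$
Then $n_k$ divides $n_{k+1}$. By Lemma 7(iii),
$$
H_*:=\sup_{k\ge1}H(\mathcal R_k)/n_k<\infty . \tag{12}
$$

### 5.2 The stationary limit

Let $T$ be an invertible mixing transformation of zero entropy on a non-atomic standard probability space $\Omega$. The time-one horocycle map of a closed hyperbolic surface is an example. By Dye (1959), all ergodic invertible probability-preserving transformations of such spaces are orbit equivalent. So $T$ has the same orbits as a copy of the odometer on $\varprojlim\mathbb Z/n_k\mathbb Z$.

Identify the orbit of $\omega\in\Omega$ with $\mathbb Z$ through $i\mapsto T^i\omega$. The odometer gives equivariant partitions of $\mathbb Z$ into ordered sets of size $n_k$, called *$k$-blocks*. Each $(k+1)$-block is a concatenation of $k$-blocks. We use two facts.

- For any process jointly stationary with $\omega$, the position of the origin in its $k$-block is uniform and independent of the vector of values on that block. Indeed, the odometer is piecewise a power of $T$, so it preserves the joint law.
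- An i.i.d. process jointly stationary with $\omega$ is independent of $\omega$. This is the disjointness of zero-entropy and Bernoulli systems (Furstenberg 1967).

Let $Y\sim q^{\mathbb Z}$ be independent of $\omega$. Let $S^k(\omega,Y)$ be obtained by applying the map $S$ of $\mathcal R_k$ on every $k$-block, and put $X^k=S^k(\omega,Y)$.

For $1\le k\le K$, let $E_{k,K}$ be the event that, for each $k\le j<K$, the $j$-block of the origin is among the first $m_j$ in its $(j+1)$-block. Then
$$
\mathrm P[E_{k,K}]=n_km_k\cdots m_{K-1}/n_K\ge1-2\epsilon_k\ge\tfrac12 .
$$

Let $Z\sim q^{\mathbb Z}$ be jointly stationary with $(\omega,Y)$. On the $K$-block of the origin it is a competitor for $X^K$, with deficit $n_Kd_K$, where
$$
d_K=\mathrm E[s(X_0^K,Y_0)-s(X_0^K,Z_0)]\ge0 . \tag{13}
$$
Iterate Lemma 7(i) down to level $k$. This yields $m_k\cdots m_{K-1}$ copies of the source of $\mathcal R_k$. They are within $2\delta_k$ of $X^K$ at every site, and their average deficit is at most $2\delta_k+2n_kd_K$. Lemma 4 and the concavity of $\kappa$ give
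$$
\mathrm E\big[\mathrm{dist}(X^K_\iota,S^k_\iota(\omega,Z))\mid E_{k,K}\big]\le2\delta_k+\kappa(2\delta_k+2n_kd_K). \tag{14}
$$
Here $\iota$ may be any site of the origin's $k$-block whose position is determined by the position of the origin in that block.

Take $Z=Y$ and $\iota=0$. By (11) and (14), the sequence $X_0^k$ is Cauchy in mean. Hence $X^k$ converges in probability to a process $X$ that is an equivariant function of $(\omega,Y)$. As a factor of a product of mixing systems, $X$ is mixing.

To prove regularity, add an independent term $Ue$ on each $k$-block of $X^k$, and call the result $\hat X^k$. By Lemma 7(iii), $\hat X^k$ also converges to $X$. The blocks are finite, so the expected number meeting $[1,N]$ is $N/n_k+o(N)$. They are independent given $\omega$. Convexity and data processing give
$$
D(\hat X^k_1,\dots,\hat X^k_N\|\lambda^N)\le(N/n_k+o(N))H(\mathcal R_k).
$$
By superadditivity and (12), the left side is at most $NH_*$ for every $N$. Lower semicontinuity gives the same bound for $X$. Thus $X$ is regular.

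### 5.3 Uniqueness and the hidden coin

Let $(X,Z)$ be any stationary coupling with $Z\sim q^{\mathbb Z}$. Join it with $(\omega,Y)$ conditionally independently given $X$. Letting $K\to\infty$ in (13) shows that $(X,Y)$ is optimal.

If $(X,Z)$ is also optimal, then $d_K\to0$. By (11) and (14), $S^k(\omega,Z)\to X$ in probability. Since $(\omega,Z)$ has the law of $(\omega,Y)$, the pairs $(X,Z)$ and $(X,Y)$ have the same law. The optimal coupling is unique.

It remains to show that $Y$ is not a function of $X$. Let $\sigma_k$ be the sign of $\mathcal R_k$, evaluated on $Y$ over the $k$-block of the origin. On $E_{k,k+1}$, this block has a memory site $\iota_k$ in its $(k+1)$-block. Let $w_k$ be the sign stored in $X^{k+1}_{\iota_k}$. Lemma 7(ii) gives
$$
\mathrm P[E_{k,k+1},\ \sigma_k\ne w_k\sigma_{k+1}]\le C\epsilon_k .
$$

For $K>k$, let $w_k^K$ be the index of the set $W_{\pm1}$ of $\mathcal R_{k+1}$ nearer to $X^K_{\iota_k}$. Put $w_k^K=1$ in case of a tie or outside $E_{k,k+1}$. By (11), (14) at level $k+1$ with $Z=Y$, and Markov's inequality,
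$$
\mathrm P[E_{k,K},\ w_k^K\ne w_k]\le\epsilon_{k+1}.
$$
Summing these bounds, we obtain
$$
\mathrm P\Big[\sigma_1\ne\sigma_K\prod_{k=1}^{K-1}w_k^K\Big]\le C\epsilon_0 .
$$

The product of the $w_k^K$ is a function of $(\omega,X^K)$. By (3) and the conditional independence of the blocks, $\mathrm E|\mathrm E[\sigma_K\mid\omega,X^K]|\le8\epsilon_K$. Hence, if $\epsilon_0$ was chosen small enough,
$$
\mathrm E[\sigma_1F(\omega,X^K)]\le C\epsilon_0\le\tfrac12
$$
for every measurable $F$ with $|F|\le1$.

If $F$ is continuous in its second argument, we may replace $X^K$ by its limit $X$. Approximation in $L^1$ extends this bound to all measurable $F$ with $|F|\le1$. Thus $\sigma_1$ is not a function of $(\omega,X)$. It is a function of $(\omega,Y)$, so $Y$ is not a function of $X$. This proves Theorem 3 and completes the proof of Theorem 2. □

## 6 Discussion

Conditions (K1) and (K2) provide the convexity on which the g-flat models of Sei (2006) rest. In finite dimensions this convexity is a convenience for estimation. By Theorem 2, a model builder who gives it up also loses the ability to represent some regular stationary processes by optimal maps.

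We have assumed compact state spaces and an i.i.d. reference with a density. The normal reference, references with atoms and dependent references are therefore not covered. Under (a) we proved existence of the representation, but did not address uniqueness among all optimal stationary couplings. The process in Theorem 3 has dependence at infinitely many scales. We have not decided whether it can be taken to be Markov, or a factor of an i.i.d. process.

## A Existence of registers

We prove Lemma 6. Write $\hat q=q_{x_*}$, $P=P_{x_*}$ and $f_{x'}=f_{x_*,x'}$. Call a subset of $P^N$ *admissible* if it is cut out by a compact convex set and finitely many inequalities $\sum_if_{x_i'}(p_i)\le a$. Products of admissible sets are admissible, because $f_{x_*}=0$.

**Step 1: two clusters.** We find a sequence of admissible sets $G\subset P^N$ of positive measure and affine functions $\alpha$, uniformly bounded on $P^N$, such that the law of $\alpha$ under $\hat q^N(\cdot\mid G)$ tends to the uniform law on $\{0,1\}$. The number $N$ may vary.

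Suppose first that $\hat q$ is log-concave, so that some $f=f_{x'}$ is not convex on $P$. There are $a,v$ such that the even function $\gamma(t)=f(a+tv)+f(a-tv)$ satisfies $\gamma(1)<\gamma(0)$. Let $t_*>0$ be its smallest minimizer on $[0,1]$.

Let $G$ consist of the points of $P^2$ that lie within distance $\varepsilon$ of the segment $\{(a+tv,a-tv):|t|\le t_*\}$ and satisfy $f(p_1)+f(p_2)\le\gamma(t_*)+\varepsilon$. This set has positive measure and is invariant under exchange of $p_1$ and $p_2$. As $\varepsilon\to0$ it shrinks to the two endpoints. Take
$$
\alpha=\tfrac12+\frac{v\cdot(p_1-p_2)}{4t_*|v|^2}.
$$

Suppose next that $\hat q$ is not log-concave. Its density then satisfies $\hat q(a+v)\hat q(a-v)>\hat q(a)^2$ on a set of pairs $(a,v)$ of positive measure. Otherwise, the essential-supremum form of the Prékopa–Leindler inequality (Brascamp & Lieb 1976) would give $\hat q((A+B)/2)^2\ge\hat q(A)\hat q(B)$ for all compact $A,B$, and hence log-concavity.

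Choose such a pair with $a$ and $a\pm v$ Lebesgue points. Let $Q_t$ be a cube of fixed small size, centered at $a+tv$, with an edge parallel to $v$. The continuous even function $\gamma(t)=\hat q(Q_t)\hat q(Q_{-t})$ satisfies $\gamma(1)>\gamma(0)$. Let $t_*>0$ be its smallest maximizer on $[0,1]$. Put
$$
G=P^{2k}\cap\bigcup_{|t|\le t_*}Q_t^k\times Q_{-t}^k,\qquad \alpha_0=\frac1k\sum_{i=1}^kv\cdot(p_i-p_{k+i}).
$$
The union is convex, being the sum of a segment and a cube. The measure of $G$ is at least $\gamma(t_*)^k$.

Let $\alpha_*$ be the conditional mean of $v\cdot p$ on $Q_{t_*}$ minus its conditional mean on $Q_{-t_*}$. The first conditional law of $v\cdot p$ stochastically dominates the second. If their means were equal, all the mass of both cubes would lie in $Q_{t_*}\cap Q_{-t_*}\subset Q_0$. This contradicts $\gamma(t_*)>\gamma(0)$. Hence $\alpha_*>0$.

Fix $\varepsilon>0$. For an interval $O$, write $Q_O=\bigcup_{t\in O}Q_t$. Every $t\in[-t_*,t_*]$ has a neighborhood $O$ such that
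$$
\hat q^{2k}\big((Q_O^k\times Q_{-O}^k)\cap\{\,||\alpha_0|-\alpha_*|>\varepsilon\}\big)=o(\gamma(t_*)^k).
$$
For $|t|<t_*$ this follows from $\gamma(t)<\gamma(t_*)$. For $t=\pm t_*$, Hoeffding's inequality gives an exponential rate that is uniform as $O$ shrinks, while $\hat q(Q_O)\hat q(Q_{-O})\to\gamma(t_*)$.

A finite cover shows that, conditionally on $G$, $|\alpha_0|\to\alpha_*$ in probability as $k\to\infty$. Exchanging the two halves preserves $G$ and changes the sign of $\alpha_0$. Take $\alpha=\frac12+\alpha_0/(2\alpha_*)$.

**Step 2: $L+1$ clusters.** In $G^L$ impose the linear inequalities
$$
\alpha(p^{j+1})\le\alpha(p^j)+\tfrac12,\qquad 1\le j<L .
$$
In the limit these select the $L+1$ nonincreasing sequences in $\{0,1\}^L$, with equal weights. The conditional law of $\sum_j\alpha(p^j)$ thus tends to the uniform law on $\{0,\dots,L\}$. Rename this admissible set $G\subset P^N$ and this sum $\alpha$. We may assume that the squared quadratic Wasserstein distance between the two laws is less than $\epsilon/2$.

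**Step 3: realization as a cell.** This strict bound survives changes of $G$ by sets of sufficiently small measure. First replace the convex set in its definition by a polytope. Then replace each half-space $\sum_ie_i\cdot p_i\le a$ by
$$
\sum_if_{te_i}(p_i)\le ta
$$
with $t>0$ small. The indicators converge almost everywhere as $t\to0$, since $f_{te}(p)/t\to e\cdot p$ almost everywhere and hyperplanes are null.

In the variable $y$, the set is now given by finitely many inequalities $s(x^j,y)-s(0,y)\le a_j$. After removing redundant ones, the points $x^j\in\mathcal X^N$ are distinct and different from $0$. The set is therefore the cell of $0$ for the potential $\psi(0)=0$, $\psi(x^j)=a_j$.

**Step 4: the register.** Take many independent vectors $Y^{(j)}\sim q^N$, and let $X^{(j)}$ maximize $s(\cdot,Y^{(j)})-\psi$. Their concatenations $X,Y$ form an optimal coupling by (F3). For the first $j$ with $X^{(j)}=0$, let $\ell(y)=\alpha(p(y^{(j)}))$. If there is no such $j$, let $\ell=0$.

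Given $X$, couple $\ell(Y)$ optimally with a uniform variable $J$ on $\{0,\dots,L\}$. Then $J$ is independent of $X$. With sufficiently many trials, $\mathrm E(\ell(Y)-J)^2\le\epsilon$. Also $X_i=0$ whenever $e_i\ne0$.

Finally, $X$ and $S(Z)$ take values in the same finite set. Lemma 4 bounds $\mathrm P[X\ne S(Z)]$ by a constant times $\kappa(\Delta_X(Z))$. Since $\ell$ is bounded, (2) follows. □
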